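# Statistical Learning with an Unlearnable Nuisance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of orthogonal statistical learning are informative only when the nuisance component is estimated consistently. We remove this requirement for linear nuisance classes: the excess risk of the target can be made to vanish when the nuisance has $p$ coefficients and $p/n$ is an arbitrarily large constant. Neither sparsity nor Neyman orthogonality is needed. The features need slightly more than two moments, and two suffice if unlabeled covariates are available. For sub-Gaussian or localized features the range extends to $p=n^{1+o(1)}$, which is optimal in the localized case. We apply the results to treatment effects and to semi-parametric logistic regression.

## 1 Introduction

Many learning problems involve a simple object of interest and a complex auxiliary function. Double machine learning (Chernozhukov et al., 2018) and orthogonal statistical learning (OSL; Foster and Syrgkanis, 2023) first estimate the auxiliary function, called the nuisance, and then limit the effect of its error on the target. For self-concordant losses, Liu, Cinelli and Harchaoui (2022) bound the excess risk by a parametric term plus $\|\hat g-g_0\|^4$ under Neyman orthogonality, and plus $\|\hat g-g_0\|^2$ otherwise. Neither bound vanishes unless the nuisance $g_0$ can be learned. We ask whether the target can be learned when the nuisance cannot.

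Consider an observational study with $n$ subjects and a logistic propensity score in $10n$ covariates, each with a small effect. The outcome regression is arbitrary. Neither function can be estimated consistently. Existing methods for this regime correct the bias by using a specific law for the covariates, typically Gaussian. We show that the average treatment effect can be estimated consistently without such a law.

Formally, let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, which contains covariates $W$ with features $A=A(W)\in\mathbb R^p$. Write $g_\beta(W)=A^\top\beta$, and let $g_0=g_{\beta_0}$ be the true nuisance. For a target $\theta\in\Theta$, the population risk is
$$L(\theta,\beta):=\mathbb E\,\ell(\theta,A^\top\beta;Z).$$
Let $\theta_\star$ minimize $L(\cdot,\beta_0)$ and put $L_\star:=L(\theta_\star,\beta_0)$. We study the following procedure, which never outputs a nuisance estimate.

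> **Extrapolation Meta-Algorithm**
> - *Risk.* Regard the data as a random part of a virtual sample of size $N=Mn$. For each $\theta$ in a finite net, compute an estimate $\hat R(\theta)$ of the empirical risk that would result from fitting the nuisance on the whole virtual sample.
> - *Target parameter.* Output a minimizer $\hat\theta$ of $\hat R$.

Our main contribution is to show that the first step is possible for every fixed $M$. As a result, the number of labeled observations needed to learn the target to a given accuracy is $o(p)$ (Theorem 1), whereas the nuisance requires order $p$. This general result is qualitative. For two broad classes of designs we also give an explicit estimator whose sample size is a power of $p$ below one (Theorem 2), and we show that this power must approach one as the required error tends to zero (Theorem 3).

Section 2 contains the definitions, assumptions and results. Section 3 compares them with earlier work, Section 4 treats two examples, and Section 5 concludes. Proofs are in the Appendix.

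## 2 Main Results

### 2.1 Preliminaries

**Notation.** The map $\mathrm{clip}_R$ is the projection onto $[-R,R]$. An *$\alpha$-subsample* of $[N]=\{1,\dots,N\}$ retains each index independently with probability $\alpha$. We write $\mathcal N(\varepsilon)$ for the smallest size of an $\varepsilon$-net of $\Theta$ in the pseudometric $\sup_{u,z}|\ell(\theta,u;z)-\ell(\theta',u;z)|$.

**Self-concordance.** A convex function $f$ on $\mathbb R$ is *pseudo self-concordant* if $|f'''|\le f''$ (Bach, 2010). The logistic loss is an example. Such a function satisfies $f''(u+s)\ge e^{-|s|}f''(u)$, and integrating twice gives
$$f(u+s)-f(u)-f'(u)s\ \ge\ e^{-|u|}f''(0)\,\zeta(|s|),\qquad \zeta(s):=e^{-s}+s-1. \tag{1}$$

**Stability.** An *item* $z$ is a vector $a\in\ell_2$ together with a label. A family $(z_i)_{i\in[N]}$ of items is *admissible* if $\sum_i a_ia_i^\top\preceq I$. A *statistic* $b$ assigns a vector in $\ell_2$ to every admissible family, measurably and regardless of the order of the items. We write $b(S)$ for its value on the subfamily indexed by $S\subset[N]$, and require $b(\emptyset)=0$.

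**Definition 1.** The stability norm of a statistic is given by
$$\|b\|_*^2:=\sup\ \sum_{j=1}^N\big\langle u,\ b(S\triangle\{j\})-b(S)\big\rangle^2 .$$
The supremum is over all $N$, all admissible families, all $S\subset[N]$ and all unit vectors $u$. Let $\mathcal V$ be the space of statistics with finite norm.

**Extrapolation.** Define $(T_\alpha b)(S):=\mathbb E\,b(S\cap J)$, where $J$ is an $\alpha$-subsample.

**Definition 2.** A statistic $b$ is *extrapolable* if, for every $\alpha\in(0,1]$, there is $b^\alpha\in\mathcal V$ with $T_\alpha b^\alpha=b$. Let $\mathcal H$ be the linear space of such statistics.

Thus an extrapolable statistic has a stable and exactly unbiased estimator based on any fixed fraction of the data.

### 2.2 Assumptions

Fix $\kappa\ge1$. The first assumption sets the scale. It is the usual one when $p$ is proportional to $n$.

**Assumption 1 (Scale).** We have $\mathbb E[AA^\top]\preceq\kappa I$ and $\|\beta_0\|\le1$. Each $\ell(\theta,\cdot\,;z)$ is 1-Lipschitz, and $|\ell(\theta,0;z)|\le1$.

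The nuisance may be defined by its own loss or jointly with the target. Neither case requires a well-specified model or convexity in $\theta$.

**Assumption 2a (Two-stage problem).** The vector $\beta_0$ minimizes $L_0(\beta):=\mathbb E\,\ell_0(A^\top\beta;Z)$ over $\mathbb R^p$. Each $\ell_0(\cdot\,;z)$ is 1-Lipschitz and pseudo self-concordant, with $|\ell_0(0;z)|\le1$ and $\ell_0''(0;z)\ge1/\kappa$. The excess risk is that of OSL,
$$\mathcal E(\theta):=L(\theta,\beta_0)-L_\star .$$

**Assumption 2b (Joint problem).** Each $\ell(\theta,\cdot\,;z)$ is convex, and $(\theta_\star,\beta_0)$ minimizes $L$ over $\Theta\times\mathbb R^p$. The excess risk is the profile excess risk,
$$\mathcal E(\theta):=\inf_\beta L(\theta,\beta)-L_\star .$$

Our main theorem needs one of the next two conditions.

**Assumption 3a (Weak moments).** For some $q>2$ and all unit vectors $u$, we have $\mathbb E|A^\top u|^q\le\kappa^{q/2}$.

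**Assumption 3b (Unlabeled covariates).** The learner may draw $Mn$ further independent copies of $W$, where $M$ is the constant in Theorem 1.

When the law of $W$ is known, Assumption 3b holds and $A/\sqrt\kappa$ can be an orthonormal basis of any $p$-dimensional function space. The conditions on $A$ and $\beta_0$ then reduce to $\mathbb E\,g_0(W)^2\le\kappa$.

The quantitative result needs one of two stronger conditions.

**Assumption 4a (Sub-Gaussian features).** For all unit vectors $u$, we have $\mathbb E\exp((A^\top u)^2/\kappa)\le2$.

**Assumption 4b (Localized features).** Almost surely, $\|A\|^2\le\kappa p$ and $\mathbb E[\,|A^\top A'|\mid A]\le\kappa$, where $A'$ is an independent copy of $A$.

### 2.3 Main Results

**Theorem 1 (General designs).** Let $\varepsilon,\delta\in(0,1)$ and $\gamma\ge1$. Suppose that Assumption 1, one of 2a and 2b, and one of 3a and 3b hold. There are constants $M,c>0$, depending only on $(\varepsilon,\delta,\gamma,\kappa,q)$, and an estimator $\hat R$ such that, with probability at least $1-\delta$,
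$$\mathcal E(\hat\theta)\le\varepsilon\qquad\text{and}\qquad|\hat R(\hat\theta)-L_\star|\le\varepsilon \tag{2}$$
whenever $p\le\gamma n$ and $\log(2\mathcal N(\varepsilon/5))\le cn$.

Consider a sequence of problems in which $p=O(n)$ and the target class has entropy $o(n)$ at each fixed scale. Letting $\varepsilon$ and $\delta$ decrease slowly gives $\mathcal E(\hat\theta)\to0$ in probability. The same holds if $p/n\to\infty$ slowly enough.

When $\Theta$ is a single point and Assumption 2b holds, the second inequality in (2) is of independent interest. It says that the best risk of a linear predictor, for any convex Lipschitz loss, can be estimated from $o(p)$ labels.

**Theorem 2 (Polynomial saving).** Suppose that Assumption 1, one of 2a and 2b, and one of 4a and 4b hold. There are constants $C,K$, depending only on $(\varepsilon,\kappa)$, and an estimator $\hat R$ using no unlabeled data, such that (2) holds with probability at least
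$$1-\frac{C\,\mathcal N(\varepsilon/5)}{n}\Big(1+\frac pn\Big)^K .$$

For a fixed target class, accuracy and confidence, order $p^{1-1/(K+1)}$ observations therefore suffice. Consistency holds whenever $p\le n^{1+o(1)}$. The next result shows that this range cannot be enlarged, and that the nuisance is unlearnable in it once $p$ is of order $n$.

**Theorem 3 (Lower bounds).** Let $W$ be uniform on $[p]$ and $A=\sqrt p\,e_W$. Let $Y\in\{-1,1\}$ have conditional log-odds $g_0(W)\in[-1,1]$, and let $\ell_0$ be the logistic loss. Take $\Theta=[-1,1]$ and $\ell(\theta,u;z)=\theta^2/2-\theta\,\mathrm{clip}_1(u)$. Assumptions 1, 2a, 3b and 4b hold with $\kappa=4$. Moreover:

1. Every estimator $\hat g$ satisfies $\sup_{g_0}\mathbb E\|\hat g-g_0\|_{L_2}^2\ge(1-1/p)^n$.
2. For every $a>0$ there is $\varepsilon>0$ such that, if $n$ is large and $p\ge n^{1+a}$, every estimator $\hat\theta$ satisfies $\sup_{g_0}\mathbb P(\mathcal E(\hat\theta)\ge\varepsilon)\ge1/3$.

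We now outline the proof of Theorem 1. When $M$ is large, the nuisance can be learned on the virtual sample by ridge-penalized risk minimization. The work lies in recovering the resulting risk from a small part of that sample. The following statement does so for a deterministic data set.

**Proposition 4.** Let $\varepsilon,\alpha,\mu\in(0,1)$ and $\kappa\ge1$. There are $c>0$ and an estimation rule with the following property. Let $(A_i,f_i,h_i)_{i\in[N]}$ be any data set, in any dimension, such that $N^{-1}\sum_iA_iA_i^\top\preceq\kappa I$, the functions $f_i,h_i$ are 1-Lipschitz with $|f_i(0)|,|h_i(0)|\le1$, and each $f_i$ is convex. Put
$$\hat\beta:=\arg\min_\beta\ \frac1N\sum_{i=1}^N f_i(A_i^\top\beta)+\frac\mu2\|\beta\|^2 .$$
Given only $N$ and the triples in an $\alpha$-subsample, the rule returns $\hat R$ with
$$\mathbb P\Big(\Big|\hat R-\frac1N\sum_{i=1}^N h_i(A_i^\top\hat\beta)\Big|>\varepsilon\Big)\le2e^{-cN}.$$

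Gradient descent approximates $\hat\beta$ in a number of steps that depends on neither $N$ nor the dimension. Each step applies a nonlinear function to the current predictions. A small subsample estimates these predictions with errors that do not vanish, so plugging them in creates bias.

With light tails, one can replace the nonlinearity by a polynomial and estimate powers by products of independent replicates. This proves Theorem 2. In Proposition 4, however, the predictions are bounded only in mean square, and a polynomial can explode on the few large ones. We use the following closure property instead.

**Proposition 5.** Let $b\in\mathcal H$. Let $\Psi(z;\cdot)$ be smooth, with each derivative of order zero or more bounded uniformly in $z$. Then the statistic
$$S\mapsto\sum_{i\in S}a_i\,\Psi\big(z_i;\langle a_i,b(S)\rangle\big)$$
lies in the closure of $\mathcal H$ in $\mathcal V$.

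To prove it, we expand $\Psi$ around a noisy estimate of each prediction. Stability makes the noise sub-Gaussian, however large the prediction is. Extrapolability supplies any number of exactly unbiased replicates from a fixed fraction of the data. This approximates the statistic using half of the data, by an expression of the same kind. We then repeat the halving indefinitely with summable errors, and the limit is exactly extrapolable. It can therefore serve as the input to the next gradient step.

## 3 Discussion

**Table 1.** Guarantees with $p$ nuisance coefficients and no sparsity.

| Work | Problem | Features | Range | Guarantee |
|---|---|---|---|---|
| Liu et al. (2022) | Self-concordant OSL | Tail conditions | Consistent $\hat g$ | Excess risk |
| Lin et al. (2024) | Smooth Z-estimation | Light tails | $p\ll n^{2/3}$ | Root-$n$ |
| Chang and Kuchibhotla (2026) | Least squares | Four moments | $p\log^2n\ll n$ | Root-$n$ |
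| Sur and Candès (2019) | Logistic model | Gaussian | $p\asymp n$, MLE exists | Limit law |
| Kong and Valiant (2018) | Least squares; logistic model | Independent components; Gaussian | Includes $p\gg n$ | Estimate of best risk |
| Theorem 1 | Assumption 2a or 2b | Assumption 3a or 3b | $p=O(n)$ | Consistency |
| Theorem 2 | Assumption 2a or 2b | Assumption 4a or 4b | $p\le n^{1+o(1)}$ | Consistency |

**Orthogonal learning and bias correction.** When only the accuracy of black-box nuisance estimates is known, second-order remainders are unavoidable for many functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). We avoid these lower bounds by using the linear span that contains the nuisance. Gu et al. (2026) allow one nuisance function in the partially linear model to be unlearnable, provided the other can be learned. The corrections of Lin et al. (2024) and Chang and Kuchibhotla (2026) give much more precise conclusions than ours, in a range where the nuisance can be estimated consistently.

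**The proportional regime.** Sur and Candès (2019), Celentano and Wainwright (2023) and Chen et al. (2024) handle inconsistent nuisance estimates through Gaussian designs or related universality conditions. The closest predecessor of our work is Kong and Valiant (2018). They estimate the best linear risk from sublinearly many observations by combining polynomial approximation with unbiased moment estimates. Theorem 2 applies their idea along the path of gradient descent, which permits general losses and dependent coordinates. Verzelen and Gassiat (2018) find a barrier at $p=n^{1+a}$ for Gaussian linear regression with unknown covariance. To our knowledge, Theorem 1 is the first consistency result in this regime for general convex losses under moment conditions alone.

**Sources of the techniques.** Proposition 4 is an analogue, for convex learning, of predicting the number of unseen species (Good and Toulmin, 1956; Orlitsky et al., 2016). There the quantity of interest is a sum over separate categories. Here the optimization can couple all the items. Taylor expansions with unbiased estimates of their terms appear in Robins et al. (2008) and Koltchinskii and Li (2023). Our limiting step is the abstract Mittag-Leffler argument (see Esterle, 1984). Theorem 3 uses standard moment matching, as in Wu and Yang (2016). The new ingredient is Proposition 5, with the stability norm in which it holds.

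## 4 Applications and Examples

In both examples, assume that $\mathbb E[AA^\top]\preceq\kappa I$, $\|\beta_0\|\le1$, and Assumption 3a or 3b holds. Let $p=O(n)$, and let $\Theta\subset\mathbb R^d$ with $d=o(n)$. The predictors $\theta^\top X$ will be uniformly bounded, so $\log\mathcal N(\varepsilon)=O(d)$ at each fixed scale. Losses are divided by a constant when Theorem 1 is applied. We write $\sigma(u)=1/(1+e^{-u})$.

### 4.1 Treatment Effect Estimation

Let $D\in\{0,1\}$ be unconfounded given $W$, with $\mathbb P(D=1\mid W)=\sigma(g_0(W))$. Let the potential outcomes lie in $[-1,1]$, and let $c_0(W)$ be the conditional average treatment effect. We approximate it by $\theta^\top X$, where $X=X(W)$ and $|\theta^\top X|\le2$. With $\bar u=\mathrm{clip}_B(u)$, define
$$m(u;Z)=\frac{DY}{\sigma(\bar u)}-\frac{(1-D)Y}{1-\sigma(\bar u)},\qquad \ell(\theta,u;Z)=\tfrac12(\theta^\top X)^2-m(u;Z)\,\theta^\top X .$$
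This loss is bounded and Lipschitz in $u$. The logistic loss for $D$ satisfies Assumption 2a, taking $\kappa\ge4$. Moreover,
$$\big|\mathbb E[m(g_0(W);Z)\mid W]-c_0(W)\big|\le2\cdot\mathbf 1\{|g_0(W)|>B\}.$$
Hence, up to a constant independent of $\theta$, the risk $L(\theta,\beta_0)$ is within $4\kappa/B^2$ of $\frac12\|\theta^\top X-c_0\|_{L_2}^2$. Applying Theorem 1 and letting $B$ grow slowly gives
$$\|\hat\theta^\top X-c_0\|_{L_2}^2-\inf_{\theta\in\Theta}\|\theta^\top X-c_0\|_{L_2}^2\to0\quad\text{in probability}.$$

**Remark 1.** Taking $X=1$ and $\Theta=[-2,2]$ yields a consistent estimator of the average treatment effect at every ratio $p/n$. No model for the outcome is used.

### 4.2 Semi-Parametric Logistic Regression

Let $Y\in\{-1,1\}$ and
$$\ell(\theta,u;Z)=\log\big(1+\exp(-Y(\theta^\top X+u))\big).$$
Suppose that $\Theta$ is convex and $|\theta^\top X|\le B$. Suppose also that $(\theta_\star,\beta_0)$ minimizes the risk, as it does in a well-specified model. Theorem 1 gives $\mathcal E(\hat\theta)\to0$, and self-concordance turns this into a statement about the coefficients.

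Assume that $L(\theta,\beta)\le L_\star+\rho$, and put $\Delta=(\theta-\theta_\star)^\top X+g_\beta(W)-g_0(W)$. By first-order optimality, (1) and Markov's inequality, for all $s,t>0$,
$$\mathbb P(|\Delta|>t)\le\kappa/s^2+4e^{B+s}\rho/\zeta(t).$$
Obtain $\Delta'$ by redrawing $X$ given $W$. Then $|\Delta-\Delta'|\le4B$, so with $\Sigma_u:=\mathbb E\,\mathrm{Cov}(X\mid W)$,
$$(\theta-\theta_\star)^\top\Sigma_u(\theta-\theta_\star)=\tfrac12\mathbb E(\Delta-\Delta')^2\le2t^2+16B^2\,\mathbb P(|\Delta|>t).$$
It follows that $(\hat\theta-\theta_\star)^\top\Sigma_u(\hat\theta-\theta_\star)\to0$ in probability.

**Remark 2.** For this model, the bound of Liu et al. (2022) contains the squared nuisance error, which in general does not vanish here. When $p>n$, the data are typically separable, so the maximum likelihood estimator does not exist.

## 5 Conclusion

For linear nuisance classes fitted by a convex Lipschitz loss, the target can be learned from a vanishing fraction of the labeled sample that the nuisance requires. We have not quantified the constant $c$ in Theorem 1. Its estimator is defined through limits and is not a practical procedure. Two questions remain open: the optimal saving under weak moments, and whether two moments suffice without unlabeled covariates.

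---

Appendix A proves the results for a fixed data set. Appendix B proves Theorems 1–3. Appendix C collects the auxiliary results used in both.

## A Extrapolation on a Fixed Data Set

**Lemma 6.** Let $b\in\mathcal V$.

1. We have $\|b(S)\|\le2\sqrt{|S|}\,\|b\|_*$, and $\mathcal V$ is a Banach space.
2. We have $\|T_\alpha b\|_*\le\|b\|_*$ and $T_\alpha T_{\alpha'}=T_{\alpha\alpha'}$. If $b\in\mathcal H$, then $b^\alpha\in\mathcal H$.
3. Let $J$ be an $\alpha$-subsample and $\|u\|\le1$. Then, for $t>0$,
$$\mathbb P\big(|\langle u,b(S\cap J)-T_\alpha b(S)\rangle|>t\big)\le2\exp\big(-t^2/(2\|b\|_*^2)\big).$$

*Proof.* For a unit vector $u$, some $j\in S$ satisfies $|\langle u,b(S)-b(S\setminus\{j\})\rangle|\le\|b\|_*/\sqrt{|S|}$. Induction gives the first bound. A Cauchy sequence therefore converges on every family, and hence in norm.

For fixed $J$, the increments of $S\mapsto b(S\cap J)$ are either increments of $b$ at $S\cap J$ or zero. Jensen's inequality gives the contraction property. The semigroup identity follows by intersecting independent subsamples. The map $T_\alpha$ is injective, because $T_\alpha b(S)$ equals $\alpha^{|S|}b(S)$ plus values on proper subsets. Thus $b^\alpha=T_{\alpha'}b^{\alpha\alpha'}$ for every $\alpha'$.

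The last claim is Theorem 12. ∎

**Layers.** We need a class of expressions that is preserved by the halving step. Give the items i.i.d. *marks* $\omega_i$ in a finite set $\Omega$. Fix subsets $\Omega_1,\dots,\Omega_r\subset\Omega$ and put $I_k=\{j:\omega_j\in\Omega_k\}$. Consider
$$G(S)=\mathbb E\sum_{i\in S}a_i\,\Psi(z_i,\omega_i;U_i),\qquad U_i=\big(\langle a_i,b_k(S\cap I_k)\rangle\big)_{k\le r}, \tag{3}$$
where the expectation is over the marks. We call $G$ a *layer* if $b_1,\dots,b_r\in\mathcal H$ and $\Psi(z,\omega;\cdot)$ is smooth on $\mathbb R^r$, with each derivative of order zero or more bounded uniformly in $(z,\omega)$. The statistic in Proposition 5 is a layer with trivial marks.

**Control of the stability norm.** The next lemma shows that layers belong to $\mathcal V$. It also applies to unbounded functions $\Psi$ that are small on average.

**Lemma 7.** Let $G$ have the form (3), with $b_k\in\mathcal V$ and $\Psi$ twice continuously differentiable. Put $\Lambda^2=\sum_k\|b_k\|_*^2$. Let $\Psi^\sharp(U)$ be the supremum of $|\Psi|$, $\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|$ over all $(z,\omega)$ and over the closed ball of radius $\Lambda$ around $U$. Then
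$$\|G\|_*\le(1+\Lambda)^2\,\sup\big(\mathbb E\,\Psi^\sharp(U_i)^2\big)^{1/2},$$
where the supremum is over admissible families, $S\subset[N]$ and $i\in[N]$.

*Proof.* Fix the family, the set $S$, a unit vector $u$ and the marks. Put $c_i=\langle u,a_i\rangle$, so that $\sum_ic_i^2\le1$. Write $\Psi_i=\Psi(z_i,\omega_i;\cdot)$ and $x_i=|c_i|\Psi^\sharp(U_i)$.

Let $\Delta_{ij}\in\mathbb R^r$ be the change in $U_i$ when $S$ is replaced by $S\triangle\{j\}$. The matrix $(\Delta_{ij}^{k})_{i,j}$ of its $k$th coordinates is the product of the matrix with rows $a_i^\top$ and a matrix whose columns are increments of $b_k$ at $S\cap I_k$, or zero. Its operator norm is therefore at most $\|b_k\|_*$. In particular,
$$\sum_j\|\Delta_{ij}\|^2\le\Lambda^2,\qquad\sum_i\|\Delta_{ij}\|^2\le\Lambda^2. \tag{4}$$
In the direction $u$, the sum in (3) changes by
$$\pm c_j\Psi_j(U_j+\Delta_{jj})+\sum_{i\in S}c_i\,\nabla\Psi_i(U_i)^\top\Delta_{ij}+e_j,\qquad |e_j|\le\frac12\sum_ix_i\|\Delta_{ij}\|^2 .$$
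View the three terms as vectors indexed by $j$. The first has norm at most $\|x\|$. The second has norm at most $\Lambda\|x\|$, by the operator norm bounds and Cauchy–Schwarz in $k$. The third has norm at most $\Lambda^2\|x\|/2$, by (4) and Schur's test.

Finally, average over the marks using Jensen's inequality, and note that $\mathbb E\|x\|^2\le\max_i\mathbb E\,\Psi^\sharp(U_i)^2$. ∎

**Halving the data.**

**Lemma 8.** For every layer $G$ and every $\tau>0$, there is a layer $G'$ with $\|T_{1/2}G'-G\|_*\le\tau$.

*Proof.* All bounds below are uniform in the family, in $S$ and in $i$. We suppress the arguments $(z_i,\omega_i)$.

*Step 1.* Take a real Schwartz function $k_0$ on $\mathbb R^r$ with integral one and Fourier transform supported in the unit ball. Convolving $\Psi$ with $\lambda^rk_0(\lambda\,\cdot)$ changes $\Psi$ and its first two derivatives by $O(1/\lambda)$ uniformly. By Lemma 7, we may therefore assume that the spectrum of $\Psi$ lies in a ball of fixed radius $\lambda$. Bernstein's inequality for band-limited functions then gives
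$$\|\nabla^j\Psi\|\le C_0\lambda^j\qquad\text{for all }j\ge0. \tag{5}$$

*Step 2.* Let $J,J_0,J_1,\dots,J_m$ be independent subsamples, also independent of the marks. Give $J$ and $J_0$ the rate $\alpha_0=1/8$, and give the others the rate $\alpha_l=1/(4m)$. Put
$$w_i^l=\big(\langle a_i,b_k^{\alpha_l}(S\cap I_k\cap J_l)\rangle\big)_{k\le r},\qquad 0\le l\le m .$$
Given the marks, the vectors $w_i^0,\dots,w_i^m$ are independent and have mean exactly $U_i$. By Lemma 6, each $w_i^l-U_i$ is sub-Gaussian. For $l=0$, the constant does not depend on $m$. Define
$$\Phi(w^0,\dots,w^m)=\sum_{j=0}^m\frac1{j!}\nabla^j\Psi(w^0)[w^1-w^0,\dots,w^j-w^0].$$
Let $H=(w^l-w^0)_{1\le l\le m}$ and $\Phi_R=\Phi\cdot\chi(H/R)$, where $R\ge1$ and $\chi$ is smooth, compactly supported and equal to one on the unit ball. Every derivative of $\Phi_R$ is bounded. Consider
$$G_{m,R}(S)=\mathbb E\sum_{i\in S}a_i\,8\cdot\mathbf 1\{i\in J\}\,\Phi_R(w_i^0,\dots,w_i^m). \tag{6}$$

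Let $\pi$ be the law of the vector of indicators recording an item's membership in $J,J_0,\dots,J_m$. This vector is nonzero with probability at most $1/2$. Hence $\pi=\frac12\pi'+\frac12\delta_0$ for some probability law $\pi'$. Define $G'$ by (6) with $\pi'$ in place of $\pi$. It is a layer, because $b_k^{\alpha_l}\in\mathcal H$ and the indicators can be appended to the marks. Items whose indicators are all zero play no part in (6). Therefore $T_{1/2}G'=G_{m,R}$.

*Step 3.* Average (6) over $J$, and write $\Phi_R=\Phi+(\Phi_R-\Phi)$. In the first term, average over $J_1,\dots,J_m$ using multilinearity. This gives
$$G_{m,R}(S)-G(S)=\mathbb E\sum_{i\in S}a_i\,\Gamma_m(w_i^0,U_i)+\mathbb E\sum_{i\in S}a_i\,(\Phi_R-\Phi)(w_i^0,\dots,w_i^m), \tag{7}$$
where
$$\Gamma_m(w,U)=-\sum_{j>m}\frac1{j!}\nabla^j\Psi(w)[U-w,\dots,U-w].$$
Both terms in (7) have the form (3), so Lemma 7 applies to each.

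The first term involves only $b_k$ and $b_k^{1/8}$, so its constant $\Lambda$ does not depend on $m$. By (5), $\Gamma_m$ and its first two derivatives are bounded by a constant times $\sum_{j\ge m-1}(\lambda\|U-w\|)^j/j!$. Thus
$$\Gamma_m^\sharp(w,U)\le C\,2^{-m}e^{2\lambda\|U-w\|},$$
with $C$ independent of $m$. Since $w_i^0-U_i$ is sub-Gaussian, the first term has stability norm $O(2^{-m})$. Fix $m$ so that this is at most $\tau/2$.

For this $m$, there is a constant $C_m$ independent of $R$ such that
$$(\Phi_R-\Phi)^\sharp\le C_m(1+\|H\|)^m\,\mathbf 1\{\|H\|\ge R-C_m\}.$$
The vector $H$ is uniformly sub-Gaussian. Hence the stability norm of the second term is at most $\tau/2$ for large $R$. ∎

*Proof of Proposition 5.* Write $T=T_{1/2}$, let $G_0$ be the given layer, and fix $\tau>0$. By Lemma 8, choose layers $G_1,G_2,\dots$ with
$$\|TG_{k+1}-G_k\|_*\le\tau\,2^{-k-1}.$$
Since $T$ is a contraction, the sequence $(T^{k-j}G_k)_{k\ge j}$ is Cauchy for each $j$. Let $y_j\in\mathcal V$ be its limit. Then $\|y_0-G_0\|_*\le\tau$ and $y_0=T^jy_j$. For any $\alpha$, choose $j$ with $2^{-j}\le\alpha$. Then $y_0=T_\alpha(T_{2^{-j}/\alpha}\,y_j)$, so $y_0\in\mathcal H$. ∎

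**Control of the risk.**

*Proof of Proposition 4.* Apply Lemma 10, with accuracy $\varepsilon/4$, to the uniform distribution on the data set. It provides $\eta,\tau,t$ and functions $\psi_i,\bar h_i$. Form items with labels $(f_i,h_i)$ and vectors
$$a_i=(2N)^{-1/2}\big(1,\ A_i/\sqrt\kappa\big)\in\ell_2 .$$
This family is admissible, by $(x+y)^2\le2x^2+2y^2$. Let $e_0$ be the first coordinate vector and let $P$ be the projection onto $e_0^\perp$.

Fix $\tau'>0$ and set $b_0=0$. Given $b_s\in\mathcal H$, Proposition 5 provides $y_s\in\mathcal H$ within $\tau'$ of the statistic $\sum_{i\in S}a_i\psi_i(\langle a_i,b_s(S)\rangle)$. Put
$$b_{s+1}=(1-\eta\mu)b_s-2\kappa\eta\,Py_s .$$
This lies in $\mathcal H$, since $P$ commutes with $T_\alpha$ and does not increase the stability norm. Finally, choose $y\in\mathcal H$ within $\tau'$ of $\sum_{i\in S}a_i\bar h_i(\langle a_i,b_t(S)\rangle)$. These statistics are defined on all admissible families at once. Their choice depends only on $(\varepsilon,\mu,\kappa,\tau')$.

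Write $b_s([N])=\sqrt{2\kappa N}\,(0,x_s)$, so that $\langle a_i,b_s([N])\rangle=A_i^\top x_s$. By the first part of Lemma 6,
$$\Big\|x_{s+1}-(1-\eta\mu)x_s+\frac\eta N\sum_iA_i\psi_i(A_i^\top x_s)\Big\|\le2\sqrt{2\kappa}\,\eta\tau'$$
and
$$\Big|\sqrt{2/N}\,\langle e_0,y([N])\rangle-\frac1N\sum_i\bar h_i(A_i^\top x_t)\Big|\le2\sqrt2\,\tau' .$$
Choose $\tau'$ so that the right sides are at most $\tau$ and $\varepsilon/4$, respectively.

On the observed subsample $J$, return $\hat R=\sqrt{2/N}\,\langle e_0,y^\alpha(J)\rangle$. By Lemma 10, its mean is within $\varepsilon/2$ of $N^{-1}\sum_ih_i(A_i^\top\hat\beta)$. By Lemma 6, it deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-N\varepsilon^2/(16\|y^\alpha\|_*^2))$. On inadmissible input, the rule returns zero. ∎

## B Proofs of Theorems 1–3

We prove (2) with $5\varepsilon$ in place of $\varepsilon$, using a minimal $\varepsilon$-net $\Theta'$. Under Assumption 2b, set $\ell_0=\ell$ and $L_0=L$. In both cases we write $L_0(\theta,\beta)$, which does not depend on $\theta$ under Assumption 2a.

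**Lemma 9.** For $r\ge1$, there is $\rho=\rho(\varepsilon,r,\kappa)\in(0,\varepsilon]$ with the following property. Suppose that, for each $\theta\in\Theta'$, a vector $\beta_\theta$ satisfies
$$L_0(\theta,\beta_\theta)\le L_0(\theta,\beta_0)+\rho,\qquad|\hat R(\theta)-L(\theta,\beta_\theta)|\le\varepsilon .$$
Under Assumption 2a, suppose also that $\|\beta_\theta\|\le r$. Then $\mathcal E(\hat\theta)\le5\varepsilon$ and $|\hat R(\hat\theta)-L_\star|\le5\varepsilon$.

*Proof.* Under Assumption 2a, let $\Delta=A^\top(\beta_\theta-\beta_0)$. First-order optimality and (1) give $\mathbb E[e^{-|g_0(W)|}\zeta(|\Delta|)]\le\kappa\rho$. Hence, for $s,t>0$,
$$\mathbb P(|\Delta|>t)\le\frac\kappa{s^2}+\frac{\kappa e^s\rho}{\zeta(t)},\qquad\mathbb E|\Delta|\le t+2r\sqrt{\kappa\,\mathbb P(|\Delta|>t)} .$$
Choose $t$, then $s$, then $\rho$, so that $\mathbb E|\Delta|\le\varepsilon$. Then $|\hat R(\theta)-L(\theta,\beta_0)|\le2\varepsilon$ on $\Theta'$, and both claims follow.

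Under Assumption 2b, let $\theta'\in\Theta'$ be within $\varepsilon$ of $\theta_\star$. Both claims follow from
$$L_\star\le\inf_\beta L(\hat\theta,\beta)\le\hat R(\hat\theta)+\varepsilon\le\hat R(\theta')+\varepsilon\le L_\star+4\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Let $M\ge4\gamma$ be an integer to be chosen, and put $N=Mn$ and $\alpha=1/(2M)$.

*Step 1: the virtual sample.* Draw $n'\sim\mathrm{Bin}(N,\alpha)$. Except with probability $e^{-n/6}$ we have $n'\le n$, and we then use the first $n'$ observations. They can be coupled with an $\alpha$-subsample of an i.i.d. sample of size $N$. Under Assumption 3b, the unlabeled data serve as the covariates of the other $N-n'$ points. From now on, $i$ indexes this virtual sample.

*Step 2: its spectrum.* Put $\bar A_i=A_i\mathbf 1\{\|A_i\|^2\le N\}$ and $\hat\Sigma=N^{-1}\sum_i\bar A_i\bar A_i^\top$. Set $Q=I$ under Assumption 3a and $Q=I+\hat\Sigma$ under Assumption 3b. In both cases the learner knows $Q$. We claim that, for large $n$, with probability at least $1-\delta/4$,
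$$Q^{-1/2}\hat\Sigma Q^{-1/2}\preceq\kappa'I,\qquad\beta_0^\top Q\beta_0\le1+4\kappa/\delta, \tag{8}$$
where $\kappa'\ge1$ does not depend on $M$.

Under Assumption 3b, take $\kappa'=1$ and use Markov's inequality.

Under Assumption 3a, pad $\bar A$ with zeros to dimension $k=\lfloor N/2\rfloor\ge p$. Let $\xi$ be an independent random sign and $V$ a vector of $k$ further independent signs. Define
$$X^\pm=\xi\bar A/\sqrt\kappa\ \pm\ \big(I-\mathbb E[\bar A\bar A^\top]/\kappa\big)^{1/2}V .$$
Each vector is centered and isotropic, has squared norm at most $3N$, and has marginal $q$th moments at most $(1+\sqrt q)^q$. Theorem 13 bounds both sample covariance matrices by a constant depending only on $q$, with probability at least $1-2/k$. Since $X^+(X^+)^\top+X^-(X^-)^\top\succeq2\bar A\bar A^\top/\kappa$, claim (8) follows.

*Step 3: the virtual fit.* Put $r^2=5+4\kappa/\delta$, take $\rho$ from Lemma 9, and let $\mu=\rho/r^2\le\varepsilon/2$. Let $L_N$ and $L_{0,N}$ be the empirical risks on the virtual sample with features $\bar A_i$. Define
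$$\beta_\theta=\arg\min_\beta\ L_{0,N}(\theta,\beta)+\frac\mu2\beta^\top Q\beta .$$
On (8), the empirical risk is $\sqrt{\kappa'}$-Lipschitz in $Q^{1/2}\beta$. Thus $\|\beta_\theta\|\le\|Q^{1/2}\beta_\theta\|\le\sqrt{\kappa'}/\mu$.

Apply Lemma 11 with this radius, assuming $c\le1$. Choose first $R$ and then $M$ large. By Markov's inequality, with probability at least $1-\delta/4$, both empirical risks are within $\mu$ of their population versions, uniformly over $\Theta'$ and this ball. Comparing $\beta_\theta$ with $\beta_0$ then gives
$$L_0(\theta,\beta_\theta)+\frac\mu2\|\beta_\theta\|^2\le L_0(\theta,\beta_0)+\frac{\mu r^2}2 .$$
So the first condition of Lemma 9 holds. Under Assumption 2a, the optimality of $\beta_0$ also gives $\|\beta_\theta\|\le r$.

*Step 4: extrapolation.* Condition on a virtual sample satisfying (8). For each $\theta\in\Theta'$, apply Proposition 4 with accuracy $\varepsilon/2$, features $Q^{-1/2}\bar A_i$, fitting losses given by $\ell_0$, and $h_i=\ell(\theta,\cdot\,;Z_i)$. Let $c'$ be the constant it provides. Except with probability $2|\Theta'|e^{-c'N}$,
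$$|\hat R(\theta)-L_N(\theta,\beta_\theta)|\le\varepsilon/2\qquad\text{for all }\theta\in\Theta' .$$
Together with Step 3, this gives the second condition of Lemma 9. For small enough $c$, the hypothesis $\log(2|\Theta'|)\le cn$ forces $n$ to be large and makes each of the four failure probabilities at most $\delta/4$. ∎

*Proof of Theorem 2.* Take $\mu=\rho(\varepsilon,1,\kappa)$ and let $\beta_\theta$ minimize $L_0(\theta,\beta)+\mu\|\beta\|^2/2$. Comparison with $\beta_0$ verifies the conditions on $\beta_\theta$ in Lemma 9. It remains to estimate $L(\theta,\beta_\theta)$ for a fixed $\theta$. Constants below depend only on $(\varepsilon,\kappa)$.

*Step 1: polynomial iterates.* Take $\eta,\tau,t,\psi,\bar h$ from Lemma 10, with accuracy $\varepsilon/4$. Approximate $\psi$ uniformly within $\tau'$ by a band-limited function, as in Step 1 of Lemma 8. Its Taylor polynomial at zero, $\pi(u)=\sum_{j\le m}\pi_j(Z)u^j$, has bounded coefficients and satisfies
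$$|\pi(u)-\psi(u)|\le\tau'+C2^{-m}e^{2\lambda|u|},$$
where $C$ and $\lambda$ do not depend on $m$. Approximate $\bar h$ by a polynomial $\bar\pi$ in the same way. Define
$$x_0=0,\qquad x_{s+1}=(1-\eta\mu)x_s-\eta\,\mathbb E[A\,\pi(A^\top x_s)].$$

Let $\tau'\le1/2$ and take $m$ large. Under Assumption 4a, both approximation errors have $L_2$ norm at most $2\tau'$ at $u=A^\top x$ whenever $\|x\|\le2\sqrt\kappa/\mu$. Then $\|\mathbb E[A\pi(A^\top x)]\|\le2\sqrt\kappa$, so the iterates stay in this ball. Under Assumption 4b, both errors are at most $2\tau'$ on $[-2\kappa/\mu,2\kappa/\mu]$. Then $|\pi|\le2$ on this interval, and induction gives $|A^\top x_s|\le2\kappa/\mu$ almost surely.

For small $\tau'$, Lemma 10 now gives $|\mathbb E\,\bar\pi(A^\top x_t)-L(\theta,\beta_\theta)|\le\varepsilon/2$. Moreover, for $w=1$ or $w=A^\top u$ with $\|u\|=1$,
$$\mathbb E\big[w^2(1+|A^\top x_s|)^{2m}\|A\|^j\big]\le Cp^{j/2},\qquad0\le j\le2m. \tag{9}$$
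This follows from Hölder's inequality under Assumption 4a, and from boundedness under Assumption 4b.

*Step 2: unbiased estimates.* Set $\hat x_0=0$. Given independent copies $\hat x_s^0,\dots,\hat x_s^m$ of $\hat x_s$, put
$$F(Z)=\sum_{j\le m}\pi_j(Z)\prod_{l=1}^jA^\top\hat x_s^l,\qquad\hat x_{s+1}=(1-\eta\mu)\hat x_s^0-\frac\eta k\sum_{i=1}^kA_iF(Z_i),$$
using $k$ fresh observations. Then $\mathbb E\hat x_s=x_s$. Let $\hat R(\theta)$ be the average of $F$ over $k$ fresh observations, with $s=t$ and $\bar\pi$ in place of $\pi$. It is unbiased for $\mathbb E\,\bar\pi(A^\top x_t)$. The construction uses a bounded number of batches, so we can take $k\ge n/C$. If $n$ is smaller than the number of batches, the theorem is vacuous for large enough $C$.

*Step 3: variance.* Let $C_s=\mathrm{Cov}(\hat x_s)$ and $v_s=\|C_s\|$. Expand
$$F(Z)=\sum_{I\subset[m]}c_I(Z)\prod_{l\in I}A^\top(\hat x_s^l-x_s),\qquad|c_I|\le C(1+|A^\top x_s|)^m .$$
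Terms with different $I$ are orthogonal with respect to the replicates. By (9), $\mathbb E[w^2F^2]\le C(1+pv_s)^m$. The mean of $wF$ given the replicates has variance
$$\sum_{I\ne\emptyset}\mathbb E\big[(wc_I)(Z)\,(wc_I)(Z')\,(A^\top C_sA')^{|I|}\big],$$
where $Z'$ is an independent copy of $Z$.

A term with $|I|=1$ is at most $v_s\|\mathbb E[wc_IA]\|^2\le Cv_s$. A term with $|I|=j\ge2$ is at most $\mathbb E[(wc_I)(Z)^2|A^\top C_sA'|^j]$, by symmetry. Under either assumption,
$$\mathbb E\big[|A^\top C_sA'|^j\mid A\big]\le Cv_s^j\|A\|^jp^{(j-2)/2},$$
so (9) bounds that term by $Cv_s(pv_s)^{j-1}$. The law of total variance gives
$$v_{s+1}\le C(1/k+v_s)(1+pv_s)^m .$$
The same expression with $s=t$ bounds $\mathrm{Var}\,\hat R(\theta)$. By induction, $\mathrm{Var}\,\hat R(\theta)\le Cn^{-1}(1+p/n)^K$ for some constant $K$. Chebyshev's inequality and a union bound over $\Theta'$ complete the proof. ∎

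*Proof of Theorem 3.* The assumptions follow from $\mathbb E[AA^\top]=I$, $\|\beta_0\|=\|g_0\|_{L_2}$ and $\mathbb E[|A^\top A'|\mid A]=1$.

For the first claim, draw the values $g_0(w)$ as independent signs. A given $w$ is unobserved with probability $(1-1/p)^n$. On that event, the conditional mean squared error at $w$ is at least one.

For the second claim, note that $\theta_\star=p^{-1}\sum_wg_0(w)$ and $\mathcal E(\theta)=(\theta-\theta_\star)^2/2$. Write $g_0(w)=F(t_w)$, where $t_w=\mathbb E[Y\mid W=w]$ and $F(t)=\log\frac{1+t}{1-t}$. Fix an odd integer $k>1+1/a$ and put $h=2/(5k)$. Define probability laws $\pi_0,\pi_1$ on $[0,2/5]$ as the negative and positive parts in
$$\pi_1-\pi_0=2^{1-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{jh}.$$
On this interval, $0\le F\le1$. The two laws have the same moments of order below $k$. Since $F^{(k)}>0$, the gap $\Delta:=\int F\,d(\pi_1-\pi_0)$ is positive, and it depends only on $a$.

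Draw the $t_w$ independently from $\pi_0$, or independently from $\pi_1$. If every value of $W$ occurs fewer than $k$ times, the responses have the same conditional law under both priors. This fails with probability at most $p(n/p)^k\le p^{1-ka/(1+a)}\to0$.

Under each prior, $\theta_\star$ is within $\Delta/4$ of its mean with probability tending to one. So under one of them, $|\hat\theta-\theta_\star|\ge\Delta/4$ with probability at least $1/2-o(1)$. Take $\varepsilon=\Delta^2/32$. ∎

## C Technical Tools

The first lemma reduces penalized risk minimization to a bounded number of smooth, inexact gradient steps. Let $\varphi_\nu$ be the density of $N(0,\nu^2)$.

**Lemma 10.** Let $(A,f,h)$ be random, with $A\in\ell_2$ and $\mathbb E[AA^\top]\preceq\kappa I$. Let $f,h$ be as in Proposition 4, and let $\beta^\mu$ minimize $\mathbb Ef(A^\top\beta)+\mu\|\beta\|^2/2$. Put
$$\psi=(f*\varphi_\nu)',\qquad\bar h=(h\circ\mathrm{clip}_{1/\nu})*\varphi_\nu,\qquad\eta=(\mu+\kappa/\nu)^{-1}.$$
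Then $|\psi|\le1$, and every derivative of $\psi$ and $\bar h$, including order zero, is bounded in terms of $\nu$ and its order. For every $\varepsilon>0$ there are $\nu,\tau>0$ and an integer $t$, depending only on $(\varepsilon,\mu,\kappa)$, such that the following holds. If $x_0=0$ and
$$\big\|x_{s+1}-(1-\eta\mu)x_s+\eta\,\mathbb E[A\psi(A^\top x_s)]\big\|\le\tau\qquad\text{for }s<t,$$
then $|\mathbb E\bar h(A^\top x_t)-\mathbb Eh(A^\top\beta^\mu)|\le\varepsilon$.

*Proof.* The derivative bounds follow by differentiating $\varphi_\nu$. Smoothing changes $f$ by at most $\nu$, so by strong convexity it moves the minimizer by at most $2\sqrt{\nu/\mu}$. Both minimizers have norm at most $\sqrt\kappa/\mu$. Since $0\le\psi'\le1/\nu$, the exact gradient step is a contraction with factor $1-\eta\mu$. Finally, $\bar h$ is 1-Lipschitz and $|\bar h(u)-h(u)|\le\nu(1+u^2)$. The total error is therefore at most
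$$\nu\Big(1+\frac{\kappa^2}{\mu^2}\Big)+\sqrt\kappa\Big[2\sqrt{\nu/\mu}+(1-\eta\mu)^t\frac{\sqrt\kappa}\mu+\frac\tau{\eta\mu}\Big].$$
Choose $\nu$ first, and then $t$ and $\tau$. ∎

**Lemma 11.** Let $\mathcal F$ be a finite family of functions $f(u;z)$ that are 1-Lipschitz in $u$, with $|f(0;z)|\le1$. Let $A\in\mathbb R^p$ satisfy $\mathbb E[AA^\top]\preceq\kappa I$, and put $\bar A=A\mathbf 1\{\|A\|^2\le N\}$. For $r,R\ge1$ and an absolute constant $C$,
$$\mathbb E\sup_{f\in\mathcal F,\ \|\beta\|\le r}\Big|\frac1N\sum_if(\bar A_i^\top\beta;Z_i)-\mathbb Ef(A^\top\beta;Z)\Big|\le C\Big(\kappa r\sqrt{\frac pN}+\frac{\kappa r^2}R+R\sqrt{\frac{\log(2|\mathcal F|)}N}\Big).$$

*Proof.* By Cauchy–Schwarz and Markov's inequality, replacing $A$ by $\bar A$ changes each population risk by at most $\kappa r\sqrt{p/N}$.

Next replace $f$ by $f\circ\mathrm{clip}_R$. The pointwise error is at most $(|\bar A^\top\beta|-R)_+$, whose mean is at most $\kappa r^2/R$. By symmetrization and contraction, the expected supremum of its empirical mean is at most $\kappa r^2/R+Cr\sqrt{\kappa p/N}$.

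For each clipped $f$, the same tools bound the expected uniform deviation by $Cr\sqrt{\kappa p/N}$. Clipped losses are bounded by $R+1$, so the bounded differences inequality and a union bound over $\mathcal F$ give the last term. ∎

The next result is Theorem 6.7 of Boucheron et al. (2013), applied to $F$ and $-F$.

**Theorem 12.** Let $F$ be a real function on the subsets of $[N]$ with $\sum_j(F(S\triangle\{j\})-F(S))^2\le v$ for all $S$. If $J$ is an $\alpha$-subsample, then $\mathbb P(|F(J)-\mathbb EF(J)|>t)\le2e^{-t^2/(2v)}$ for all $t>0$.

**Theorem 13** (Tikhomirov, 2018). Let $X\in\mathbb R^k$ be centered and isotropic, with $\sup_{\|u\|=1}\mathbb E|X^\top u|^q\le B$ for some $q>2$. For $N\ge2k$ independent copies, with probability at least $1-1/k$,
$$\Big\|\frac1N\sum_iX_iX_i^\top-I\Big\|\le C\Big[\frac{\max_i\|X_i\|^2}N+\Big(\frac kN\Big)^{1-2/q}\log^4\frac Nk+\Big(\frac kN\Big)^{1-2/\min(q,4)}\Big],$$
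where $C$ depends only on $q$ and $B$.
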